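# Reaching the Optimal Steady-State Error of Residual Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Residual compression reduces communication in parallel diffusion inference by sending only the change in each activation. Its existing steady-state guarantee needs an accurate compressor and four uncorrelatedness assumptions, and has no matching lower bound. We determine the optimal error in the same model. After a random rotation and a rescaling, every $\delta$-compressor is stable for every contraction factor $L<1$. If increments of size $\sigma$ are uncorrelated with past errors, the mean squared error is at most $(1-\delta)\sigma^2/(\delta(1-L^2))$, strictly below the earlier bound. A closed form covers every level of correlation. Our main result is a matching converse: in high dimension, no protocol using $\frac12\log_2\frac1{1-\delta}$ bits per coordinate improves even the constant in the worst case. We also find the exact optimum for linear-span schemes, and show that deterministic protocols lose a factor above 16 as $L\to1$.

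## 1 Introduction

A parallel diffusion sampler exchanges activations at every denoising step. CompactFusion [1] reduces this traffic by compressing the difference between the new activation and the receiver's copy. Its main theoretical result [1, Prop. 3.1] rests on the steady-state bound

$$
v^{\rm residual}=\frac{(1-\delta)\sigma^2}{\delta(1-L^2)-2(1-\delta)L^2}.\tag{1}
$$

Here $\delta$ is the compressor's quality, $L$ is the contraction factor of one step, and $\sigma$ bounds the change in the activation.

This guarantee has three limitations. **(1)** It needs $\delta>2L^2/(1+L^2)$, so compression must be nearly lossless when $L$ is near 1. **(2)** It assumes that four pairs of terms are uncorrelated. **(3)** It leaves open how much better another scheme could be.

Other analyses treat different models. MoDiff [2] bounds the error of residual quantization for a given input sequence, without feeding errors back through the network. Compressed fixed-point methods [3] and tight analyses of error feedback [4] concern a fixed target. Sequential rate–distortion theory [5, 6, 7] treats moving targets with prescribed linear dynamics. Observation errors proportional to the tracking error appear in [8], without a rate constraint. We know of no earlier improvement of (1), or converse, in the model of [1].

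Our contributions are as follows.

- **A smaller bound holds without a stability condition.** Rotated residual compression improves (1) using one of the four uncorrelatedness assumptions, and is stable using none (Proposition 2).
- **The new bound is optimal among all protocols.** The converse allows arbitrary encoders, decoders, memory and shared randomness (Proposition 3, the main result).
- **Randomness is necessary.** We compute the larger optimum for linear-span schemes and extend the separation to all deterministic protocols (Propositions 4 and 5).

## 2 Preliminaries on Compressed Tracking

**Problem Formulation.** As in [1], the uncompressed activations follow $a_t=f_t(a_{t-1})$ in $\mathbb R^d$. The receiver starts from $x_0=a_0$. At step $t$ the sender observes $y_t=f_t(x_{t-1})$ and sends a message, and the receiver forms $x_t$. In the notation of [1], $x_t=\tilde a_t$ and $y_t=a_t^*$. Put

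$$
\Delta_t=a_t-a_{t-1},\quad e_t=a_t-x_t,\quad v_t=\mathbb E\|e_t\|^2,\quad \mathrm{err}=\limsup_{T\to\infty}\frac1T\sum_{t=1}^Tv_t .
$$

**Assumptions.** Throughout, each $f_t$ is $L$-Lipschitz with $0<L<1$, and $\mathbb E\|\Delta_t\|^2\le\sigma^2$ with $\sigma>0$. A *$\delta$-compressor*, $0<\delta<1$, satisfies $\mathbb E\|C(x)-x\|^2\le(1-\delta)\|x\|^2$ for every $x$, with fresh randomness at each call. We write

$$
q=\sqrt{1-\delta},\qquad s=\frac q{1-q}.
$$

**Protocols and Instances.** A protocol may use shared coins $\omega_1,\omega_2,\dots$. Its $t$-th message is any function of $a_0,y_{\le t},\omega_{\le t}$. Its output $x_t$ is any function of $a_0$, $\omega_{\le t}$ and the messages so far. A family of protocols, indexed by $d$, has *rate $R$* if each message takes at most $2^{Rd+o(d)}$ values.

An instance is a possibly random sequence $(f_t)$. Let $\mathcal F_t$ be generated by $f_{\le t}$ and $\omega_{\le t}$. The coin $\omega_t$ is independent of $(\mathcal F_{t-1},f_t)$, but $f_t$ may depend on earlier coins. The instance is *oblivious* if it is independent of all coins.

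For $0\le\mu\le\sigma$, let $\mathcal I(\mu)$ contain the instances with

$$
\|\Delta_t\|\le\sigma,\qquad\|\mathbb E[\Delta_t\mid\mathcal F_{t-1}]\|\le\mu\quad\text{almost surely}.
$$

Thus $\mu$ bounds the predictable drift. At $\mu=\sigma$ the second condition is automatic.

## 3 Method

### 3.1 Locating the Failure of Plain Residual Compression

The scheme analyzed in [1] is

$$
x_t=x_{t-1}+C(y_t-x_{t-1}).\tag{2}
$$

**Proposition 1 (Plain Scheme).** *Let $\Gamma=L+q(1+L)$. The worst-case value of $\mathrm{err}$ for (2), over instances and $\delta$-compressors, is $q^2\sigma^2/(1-\Gamma)^2$ if $\Gamma<1$ and is infinite otherwise.*

See Appendix B.2. Without uncorrelatedness, the threshold is therefore $\delta>4L/(1+L)^2$. At $L=1/2$ this is $8/9$, while the threshold in (1) is $2/5$.

### 3.2 Removing the Stability Condition via Rotation

Assume that $C$ is positively homogeneous. Otherwise use $\|x\|C(x/\|x\|)$, which costs one more scalar. Let $A=\mathbb E\langle C(u),u\rangle$ for a uniform unit vector $u$. With shared independent Haar orthogonal matrices $O_t$, set

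$$
x_t=x_{t-1}+\frac\delta A\,O_t^\top C\big(O_t(y_t-x_{t-1})\big).\tag{3}
$$

Define

$$
K=\frac{1-\delta}{\delta(1-L^2)},\qquad v(\mu)=\Big(K\mu+\sqrt{K^2\mu^2+K\sigma^2}\Big)^2.\tag{4}
$$

**Proposition 2 (Bound for Every Compressor).** *If $\mathbb E\langle\Delta_t,e_{t-1}\rangle\le\mu\sqrt{v_{t-1}}$ for all $t$, then scheme (3) has $v_t\le v(\mu)$ for all $t$. The hypothesis holds on $\mathcal I(\mu)$, and it always holds with $\mu=\sigma$.*

See Appendix B.3. Debiasing by rotation is as in DRIVE [9], and the one-step estimate is that of DIANA [10, 3].

**Advantages.** The first uncorrelatedness assumption of [1], imposed on (3), gives $\mu=0$. The bound is then $K\sigma^2$, which removes the negative term from the denominator of (1). The bound in [1] for compressing full activations of size $\sigma_a$ is $v^{\rm naive}=(1-\delta)\sigma_a^2/(1-L^2)$. The ratio in [1, Prop. 3.1] thus improves to

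$$
\frac{v(0)}{v^{\rm naive}}=\frac{\sigma^2}{\delta\,\sigma_a^2}\qquad\text{for all }\delta,L\in(0,1).
$$

### 3.3 Matching the Bound with a Converse

**Proposition 3 (Optimal Steady-State Error).** *Fix $R>0$ and $0\le\mu\le\sigma$, and put $\delta=1-2^{-2R}$. As $d\to\infty$:*

*(a) Some rate-$R$ family has $\sup_tv_t\le v(\mu)+o(1)$, uniformly on $\mathcal I(\mu)$.*

*(b) Every rate-$R$ family has instances in $\mathcal I(\mu)$ with $\mathrm{err}\ge v(\mu)-o(1)$.*

*(c) Every rate-$R$ family has oblivious instances in $\mathcal I(\mu)$ with $\mathrm{err}\ge\max\{v(L\mu),v(\mu)/55\}-o(1)$.*

See Appendices B.4 and B.5. The minimax error is exactly $v(\mu)$. Since $v(L\mu)\ge L^2v(\mu)$, the same value is exact for oblivious instances when $\mu=0$, and asymptotically exact for them as $L\to1$.

In the limit $L=\mu=0$, formula (4) is the classical sequential distortion of a Gaussian random walk [5]. Our converse follows the entropy-power method of [11, 6]. However, the Lipschitz condition must hold on each sample path, so an average entropy bound is not enough. We use a pointwise version of Rioul's transport argument [12], and let the transport map also determine the drift.

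### 3.4 Compensating for Missing Randomness with Damped Feedback

A *span scheme* compresses one vector $u_t\in\operatorname{span}\{a_0,y_{\le t},C(u_1),\dots,C(u_{t-1})\}$ per step and outputs $x_t\in\operatorname{span}\{a_0,C(u_1),\dots,C(u_t)\}$. The coefficients are arbitrary. This covers momentum, extrapolation and error buffers, but excludes (3).

For $\tau\in(0,1)$, put

$$
\gamma=\frac1{1+s\tau(1+\tau)},\quad\lambda=1-\gamma(1-\tau^2),\quad\beta=\frac\lambda{\tau^2},\quad\alpha=\frac{s^2(1+\tau)^2}{1-1/\beta},
$$

and let

$$
V=\min_{\tau:\ L^2\beta<1}\frac{\alpha}{1-L^2\beta}.
$$

We use error feedback with a decaying buffer, a form that appears in [13]. Starting from $h_0=0$, set

$$
u_t=\gamma(y_t-x_{t-1})+\lambda h_{t-1},\quad x_t=x_{t-1}+C(u_t),\quad h_t=u_t-C(u_t).\tag{5}
$$

**Proposition 4 (Span Schemes).** *At the minimizing $\tau$, scheme (5) has $\frac1T\sum_{t\le T}v_t\le V\sigma^2$ for every $T$, instance and $\delta$-compressor. Conversely, for each $\varepsilon>0$ there are a deterministic $\delta$-compressor and a deterministic instance in $\ell^2$ on which every span scheme has $\liminf_tv_t\ge(V-\varepsilon)\sigma^2$. As $L\to1$, $V\sim4s^2/(1-L)^2$.*

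See Appendix B.6. The upper bound completes squares as in $H^\infty$ filtering. The lower bound uses a moving coordinate chain in the spirit of [14].

**Proposition 5 (Deterministic Protocols).** *Let $q=2^{-R}$, let $\theta\in(0,1)$ solve $\theta(1+q\theta)=L(q+\theta)$, and put $D=s^2(1+\theta)^2/(1-L)^2$. Every deterministic rate-$R$ family has deterministic instances with $\mathrm{err}\ge\theta^2D\sigma^2-o(1)$. It also has such instances with $\limsup_tv_t\ge D\sigma^2-o(1)$. Moreover $D\ge V/1.46$, and $\theta^2D/V\to1$ as $L\to1$.*

See Appendix B.7.

## 4 Comparison of Bounds

The table evaluates the formulas at $\delta=3/4$, which corresponds to $R=1$. Entries are in units of $\sigma^2$.

| Bound | Uncorrelatedness assumptions | $L=0.5$ | $L=0.75$ | $L=0.9$ |
|---|---|---|---|---|
| Bound (1) from [1] | four | 0.57 | 5.33 | not applicable |
| $v(0)$ | one | 0.44 | 0.76 | 1.75 |
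| Worst case of (2) | none | $\infty$ | $\infty$ | $\infty$ |
| $v(\sigma)$ | none | 1.55 | 3.69 | 15.6 |

As $L\to1$, we have $v(\sigma)\sim4K^2\sigma^2$, so $V\sigma^2/v(\sigma)\to4(1+q)^2/q^2>16$. By Proposition 5, deterministic protocols lose at least this factor in the limit. At one bit per coordinate it equals 36.

## 5 Conclusion

One random rotation per step and a rescaling remove the stability condition of residual compression. With an optimal codebook, the resulting error $v(\mu)$ is the smallest worst-case error at the given rate in high dimension. Without rotation, damped feedback remains stable for every compressor and is optimal among span schemes.

## Appendix A: Limitations

The results concern the single-activation contraction model of [1], and we report no experiments. Haar rotations and optimal codebooks are expensive, and we do not analyze fast substitutes. The converses need high dimension and place no bound on $\|a_t\|$. For $\mu>0$, the exact converse uses instances that react to past coins, while the oblivious value is only bracketed. The upper bound in Proposition 4 is a time average.

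## Appendix B: Compression Error Analysis

### B.1 Analysis Overview

Symbols introduced within a subsection are local to it, except the residual $r_t=y_t-x_{t-1}$. The Lipschitz assumption gives

$$
\|y_t-a_t\|\le L\|e_{t-1}\|,\qquad r_t=(y_t-a_t)+\Delta_t+e_{t-1}.\tag{6}
$$

Conversely, given points $a_{t-1},a_t,y_t$, define the *ramp map*

$$
f_t(x)=a_t+\min\Big\{1,\frac{L\|x-a_{t-1}\|}{\|y_t-a_t\|}\Big\}(y_t-a_t),
$$

with $f_t\equiv a_t$ if $y_t=a_t$. It is $L$-Lipschitz and sends $a_{t-1}$ to $a_t$. It sends $x_{t-1}$ to $y_t$ whenever the inequality in (6) holds. For lower bounds it therefore suffices to construct sequences satisfying that inequality.

### B.2 Error Analysis for the Plain Scheme

*Proof of Proposition 1.* We have $e_t=(a_t-y_t)+(r_t-C(r_t))$. By (6) and Minkowski's inequality, $\sqrt{v_t}\le\Gamma\sqrt{v_{t-1}}+q\sigma$.

For equality, take $C(x)=(1+q)x$, $f_t(x)=a_t-L(x-a_{t-1})$ and $\Delta_t=(-1)^t\sigma u$ for a unit vector $u$. Then $e_t=-\Gamma e_{t-1}-q\Delta_t$, and so $\|e_t\|=\Gamma\|e_{t-1}\|+q\sigma$. ∎

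### B.3 Error Analysis for the Rotated Scheme

*Proof of Proposition 2.* Let $B=\mathbb E\|C(u)\|^2$ for a uniform unit vector $u$. The compressor inequality gives $B\le2A-\delta\le A^2/\delta$, and in particular $A>0$.

Put $Q(r)=(\delta/A)O^\top C(Or)$. Its mean is invariant under orthogonal maps fixing $r$, so it is parallel to $r$. Hence

$$
\mathbb EQ(r)=\delta r,\qquad\mathbb E\|Q(r)\|^2\le\delta\|r\|^2.
$$

For any fixed $w$, it follows that

$$
\mathbb E\|w-Q(r)\|^2\le\delta\|w-r\|^2+(1-\delta)\|w\|^2.\tag{7}
$$

Apply this given $(\mathcal F_{t-1},f_t)$, with $r=r_t$ and $w=e_{t-1}+\Delta_t$. Since $w-r=a_t-y_t$, we obtain

$$
v_t\le g(v_{t-1}),\qquad g(z)=\delta L^2z+(1-\delta)(z+2\mu\sqrt z+\sigma^2).
$$

The function $g$ is increasing, and

$$
z-g(z)=\delta(1-L^2)\big(z-2K\mu\sqrt z-K\sigma^2\big)
$$

has the sign of $z-v(\mu)$. Induction from $v_0=0$ gives $v_t\le v(\mu)$. The last assertion follows from Cauchy–Schwarz, after conditioning on $\mathcal F_{t-1}$ in the case of $\mathcal I(\mu)$. ∎

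### B.4 Error Analysis with Finitely Many Bits

*Proof of Proposition 3(a).* By the sphere-covering theorem [15], there are $2^{Rd+o(d)}$ unit codewords such that each unit vector has inner product at least $\sqrt\delta$ with one of them. By separation, their convex hull contains the ball of radius $\sqrt\delta$. We sample codewords as in [16].

Set $M_0=\sigma$. Let $M_t$ be the least number $\sigma(1+1/d)^j$, $j\in\mathbb Z$, that is at least

$$
\max\{\|r_t\|,\ (M_{t-1}+\sigma)/d\}.
$$

Send $M_t$ and a random codeword $c$ with mean $\sqrt\delta\,r_t/M_t$. Set $x_t=x_{t-1}+\sqrt\delta M_tc$.

By (6), $(1-L)\|e_{t-1}\|\le M_t+\sigma$. Also $\|e_t\|\le\|e_{t-1}\|+\sigma+M_t$. Therefore

$$
\|r_{t+1}\|\le2\|e_t\|+\sigma\le5(M_t+\sigma)/(1-L).
$$

Given $M_t$, the number $M_{t+1}$ thus has $O(d\log d)$ possible values. The same holds for $M_1$, so the rate is $R$.

The update has mean $\delta r_t$ and squared norm $\delta M_t^2$. The calculation in (7) gives

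$$
v_t\le g(v_{t-1})+\delta\,\mathbb E(M_t^2-\|r_t\|^2).
$$

Fix $z>v(\mu)$ and suppose $v_k\le z$ for all $k<t$. Then $\mathbb E\|r_k\|^2\le(2\sqrt z+\sigma)^2$ for $k\le t$. The inequality

$$
M_k^2\le(1+1/d)^2\big(\|r_k\|^2+(M_{k-1}+\sigma)^2/d^2\big)
$$

gives first $\mathbb EM_k^2=O(1)$ and then $\mathbb E(M_t^2-\|r_t\|^2)=O(1/d)$. The constants depend only on $z$ and $\sigma$. Since $g(z)<z$, we get $v_t\le z$ for large $d$, which closes the induction. ∎

### B.5 Lower Bound for All Protocols

Here $q=2^{-R}$. A *Gaussian of variance $P$* has law $N(0,PI/d)$, and *standard* means $P=1$. We write $X\gtrsim r$ if $\Pr(X<r-\varepsilon)\to0$ as $d\to\infty$, for every $\varepsilon>0$.

If $Y$ has a conditional density $\varphi(\cdot\mid S)$ given $S$, define the random variable

$$
\operatorname{rad}(Y\mid S)=\sqrt{\frac d{2\pi e}}\ \varphi(Y\mid S)^{-1/d}.
$$

Call a map $\Phi$ *increasing triangular* if $\Phi_i$ depends on the first $i$ coordinates, is strictly increasing in the $i$-th, and has $0<\partial_i\Phi_i<\infty$ almost everywhere. We use two standard facts about such maps (see [17]). Both follow coordinate by coordinate from the quantile transform.

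- Given $S$, one can write $Y=\Phi(G)$ with $\Phi$ increasing triangular and $G$ standard Gaussian. This $G$ is a function of $(Y,S)$ and is independent of $S$. We call it the *Gaussianization* of $Y$ given $S$.
- For any increasing triangular $\Phi$, the vector $\Phi(G)$ has a density. Its value at $\Phi(G)$ is almost surely the Gaussian density at $G$ divided by $\prod_i\partial_i\Phi_i(G)$.

Consequently,

$$
\operatorname{rad}(Y\mid S)=e^{(\|G\|^2-1)/2}\Big(\prod_i\partial_i\Phi_i(G)\Big)^{1/d},\tag{8}
$$

and the exponential factor tends to 1 in probability.

**Lemma 6.** *Suppose $\operatorname{rad}(Y\mid S)\gtrsim r>0$.*

*(i) If $X$ is a function of $S$, then $\|Y-X\|\gtrsim r$.*

*(ii) If $m$ takes at most $M=2^{Rd+o(d)}$ values, then $\operatorname{rad}(Y\mid S,m)\gtrsim qr$.*

*(iii) Let $G$ be the Gaussianization of $Y$ given $S$. Let $Z$ be standard Gaussian and independent of $(Y,S)$, and fix $b,c\ge0$. There is a function $S'$ of $(S,Y,bZ)$ that includes $S$ and satisfies*

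$$
\operatorname{rad}(Y+cG+bZ\mid S')\gtrsim\sqrt{(r+c)^2+b^2}.
$$

*Proof.* (i) The unit ball has volume at most $(2\pi e/d)^{d/2}$. So for $0<r_1<r_2<r$,

$$
\Pr\big(\|Y-X\|\le r_1,\ \operatorname{rad}(Y\mid S)\ge r_2\big)\le(r_1/r_2)^d\to0.
$$

(ii) Bayes' rule gives $\varphi(Y\mid S,m)\le\varphi(Y\mid S)/\Pr(m\mid S)$. With probability at least $1-1/d$, we have $\Pr(m\mid S)\ge1/(dM)$. Finally, $(dM)^{-1/d}\to q$.

(iii) Let $(\cos\psi,\sin\psi)$ be the unit vector in direction $(r+c,b)$. Put

$$
G'=G\cos\psi+Z\sin\psi,\qquad G''=-G\sin\psi+Z\cos\psi.
$$

Take $S'=(S,G'')$, or $S'=S$ if $b=0$. Then $G'$ is standard and independent of $S'$. Given $S'$, the vector $Y+cG+bZ$ is an increasing triangular function of $G'$, with diagonal derivatives

$$
(\partial_i\Phi_i(G)+c)\cos\psi+b\sin\psi.
$$

The geometric mean is superadditive. By (8), the geometric mean of these derivatives is therefore $\gtrsim(r+c)\cos\psi+b\sin\psi=\sqrt{(r+c)^2+b^2}$. Apply (8) again. ∎

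*Proof of Proposition 3(b, c).* We construct one block of $T$ steps, with $T$ fixed as $d\to\infty$. Condition on the history before the block, and translate so that the block starts at $a_0=0$. Nothing is assumed about $x_0$. All estimates are uniform in that history, so blocks can be repeated indefinitely.

For small $\eta>0$, put

$$
L'=(1-\eta)L,\quad\sigma'=(1-\eta)\sigma,\quad\mu'=(1-2\eta)\mu,\quad\nu^2=\sigma'^2-\mu'^2>0.
$$

**Step 1: a scalar recursion.** The number $P_t$ will measure the error unknown to the sender, and $N_t$ the further error caused by the link. Set $P_0=N_0=0$ and $\rho_t^2=P_t+N_t$. Choose

$$
(k_t,c_t)=\Big(\frac{\mu'}{\rho_{t-1}},\frac{\mu'\sqrt{N_{t-1}}}{\rho_{t-1}}\Big)\ \text{ for (b)},\qquad(k_t,c_t)=\Big(\frac{\mu'}{\sqrt{P_{t-1}}},0\Big)\ \text{ for (c)}.
$$

Use $(0,0)$ if the denominator vanishes, which happens only for $t\le2$. Define

$$
P_t^-=(1+k_t)^2P_{t-1}+\nu^2,\qquad P_t=\min\{P_t^-,L'^2\rho_{t-1}^2\},
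$$

$$
N_t=q^2\big[(\sqrt{N_{t-1}}+c_t)^2+P_t^--P_t\big].
$$

For $t\ge3$, in case (b),

$$
\rho_t^2=\delta P_t+q^2(\rho_{t-1}^2+2\mu'\rho_{t-1}+\sigma'^2).\tag{9}
$$

In case (c), the term $2\mu'\rho_{t-1}$ becomes $2\mu'\sqrt{P_{t-1}}$.

Let $\ell=\liminf\rho_t^2$. Since $P_t\ge\min\{P_{t-1}+\nu^2,L'^2\rho_{t-1}^2\}$, we have $\liminf P_t\ge L'^2\ell$. Take lower limits in (9) and use the sign of $z-g(z)$ from B.3. With $v$ computed from $L'$ and $\sigma'$, this gives

$$
\ell\ge v(\mu')\ \text{ for (b)},\qquad\ell\ge v(L'\mu')\ \text{ for (c)}.\tag{10}
$$

**Step 2: an ideal run.** We feed the protocol vectors $y_t$, ignoring for now the constraints on instances. We also define side information $S_t$ that contains all messages and coins through step $t$. Let $G_t$ be the Gaussianization of $y_t$ given $S_t$.

Start with $y_0=w_0=G_0=0$. At step $t$, draw a fresh standard Gaussian $Z_t$. With further fresh randomness, split

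$$
(1+k_t)w_{t-1}+\nu Z_t=w_t+I_t
$$

into independent Gaussians of variances $P_t$ and $P_t^--P_t$. Set

$$
y_t=y_{t-1}+c_tG_{t-1}+I_t,\qquad a_t=y_t+w_t.
$$

Let $\mathcal H_t$ be generated by $I_{\le t}$ and $\omega_{\le t}$. By induction, $(w_t,I_t)$ is independent of $(\mathcal H_{t-1},\omega_t)$, and so $w_t$ is independent of $\mathcal H_t$.

We choose $S_t$ inductively so that $y_t,S_t,G_t$ are $\mathcal H_t$-measurable and

$$
\operatorname{rad}(y_t\mid S_t)\gtrsim\sqrt{N_t}.
$$

At $t=1$, the vector $y_1$ is Gaussian of variance $\nu^2$, and (8) and Lemma 6(ii) apply. For $t\ge2$, first apply Lemma 6(iii) with $c=c_t$ and $bZ=I_t$. Next adjoin the independent coin $\omega_t$, which leaves the conditional density unchanged. Finally adjoin the message and apply Lemma 6(ii).

Lemma 6(i) now gives $\|y_t-x_t\|\gtrsim\sqrt{N_t}$. Since $w_t$ is independent of $y_t-x_t$, its component in that direction tends to zero in probability. The squared norm of its remaining part tends to $P_t$. Hence

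$$
\|a_t-x_t\|\gtrsim\rho_t\qquad(1\le t\le T).\tag{11}
$$

**Step 3: a valid instance.** The ideal increment is $D_t+\nu Z_t$, where $D_t=k_tw_{t-1}+c_tG_{t-1}$. The two terms of $D_t$ are independent, so $D_t$ is Gaussian of variance at most $\mu'^2$. The increment is Gaussian of variance at most $\sigma'^2$.

Keep this increment if $\|D_t\|\le\mu$ and $\|D_t\pm\nu Z_t\|\le\sigma$ for both signs. Otherwise replace it by zero. The test is invariant under $Z_t\mapsto-Z_t$. Given all earlier randomness, the mean of the new increment therefore has norm at most $\mu$. The ramp maps for the resulting trajectory and the vectors $y_t$ form an instance in $\mathcal I(\mu)$.

With probability tending to 1, no increment in the block is replaced. Also $w_1=0$, and for $t\ge2$ we have $\|w_t\|\to\sqrt{P_t}<L\rho_{t-1}$ in probability. By (11), the inequality in (6) holds throughout the block with probability tending to 1. On these events, the actual run equals the ideal run. Thus

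$$
\mathrm{err}\ge\frac1T\sum_{t\le T}\rho_t^2-o(1).
$$

Let $T\to\infty$ and then $\eta\to0$, using (10). This proves (b). In case (c), $c_t=0$ makes the instance oblivious, and we obtain the bound $v(L\mu)$.

**Step 4: the constant in (c).** For $L\ge1/2$, we have $v(L\mu)\ge v(\mu)/4$. So let $L<1/2$ and $\mu>0$.

Use blocks of length $n=\lfloor1/(1-q)\rfloor$ and constant maps $f_t\equiv a_t$. In each block, move at a fresh constant velocity $\mu'Z$, replaced by zero if its norm exceeds $\mu$. By Lemma 6(i, ii), the error after $k$ steps is $\gtrsim k\mu'q^k$. Now $q^{n-1}\ge q^{q/(1-q)}\ge1/e$ and $\frac1n\sum_{k\le n}k^2\ge(n+1)^2/4$. This gives the lower bound $E=s^2\mu^2/(4e^2)$.

Since $K\le2s/3$ and $K\sigma^2\le v(L\mu)$,

$$
v(\mu)\le4K^2\mu^2+2K\sigma^2\le\tfrac{64e^2}9E+2v(L\mu)\le55\max\{E,v(L\mu)\}.\qquad∎
$$

### B.6 Error Analysis for Span Schemes

*Proof of Proposition 4.* Put $p=s(1+\tau)/\tau$ and $\kappa=1+1/p$. Direct substitution gives

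$$
q\kappa=\frac{q+\tau}{1+\tau}<1,\qquad(1-\gamma)\kappa=\lambda,\qquad\gamma(p+1)=\beta,
$$

$$
\alpha=\frac{p\lambda}{1-\lambda},\qquad\frac{p(1-\gamma)}\gamma=\frac{q^2}{(1-q\kappa)^2},\qquad1-\frac1\beta=\frac{q(1+\tau)(1-\tau^2)}{q+\tau}.
$$

In particular $\beta>1$, with limits $\infty$ at $\tau=0$ and $1$ at $\tau=1$. The feasible set defining $V$ is nonempty and the objective diverges at its boundary, so the minimum exists.

**Upper bound.** Define

$$
z_t=x_t+\kappa h_t,\quad\zeta_t=a_t-z_t,\quad\xi_t=y_t-z_{t-1},\quad m_t=(1-\gamma)z_{t-1}+\gamma y_t.
$$

Then $u_t=\kappa h_{t-1}+\gamma\xi_t$, $x_t=m_t-h_t$ and $z_t=m_t+h_t/p$. Expanding squares gives

$$
\begin{aligned}
\|e_t\|^2+p\|\zeta_t\|^2&=(p+1)\|a_t-m_t\|^2+\kappa\|h_t\|^2\\
&=p\lambda\|\zeta_{t-1}+\Delta_t\|^2+\beta\|a_t-y_t\|^2-\beta(1-\gamma)\|\xi_t\|^2+\kappa\|h_t\|^2.
\end{aligned}\tag{12}
$$

Young's inequality gives

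$$
p\lambda\|\zeta_{t-1}+\Delta_t\|^2\le p\|\zeta_{t-1}\|^2+\alpha\|\Delta_t\|^2,\tag{13}
$$

$$
\mathbb E\|h_t\|^2\le q^2\mathbb E\|u_t\|^2\le q\kappa\,\mathbb E\|h_{t-1}\|^2+\frac{q^2\gamma^2}{1-q\kappa}\mathbb E\|\xi_t\|^2.\tag{14}
$$

Multiply (14) by $\kappa/(1-q\kappa)$. The coefficient of $\mathbb E\|\xi_t\|^2$ becomes $\beta(1-\gamma)$ and cancels the one in (12). With

$$
\Psi_t=p\,\mathbb E\|\zeta_t\|^2+\frac{q\kappa^2}{1-q\kappa}\mathbb E\|h_t\|^2,
$$

we obtain

$$
v_t+\Psi_t\le\Psi_{t-1}+\alpha\,\mathbb E\|\Delta_t\|^2+\beta\,\mathbb E\|a_t-y_t\|^2.\tag{15}
$$

Sum over $t$, using (6) and $\Psi_0=v_0=0$. This gives $(1-L^2\beta)\sum_{t\le T}v_t\le T\alpha\sigma^2$.

**A hard compressor.** Let $(b_j)$ be the standard basis of $\ell^2$. Put $E_t=\operatorname{span}\{b_1,\dots,b_t\}$ and $U_t=\sum_{k\ge0}q^kb_{t+k}$. Let $C$ keep the shortest initial segment of coordinates carrying at least a $\delta$ fraction of the squared norm. This is a $\delta$-compressor.

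A vector in $E_{t-1}+\mathbb RU_t$ has at most a $q^2$ fraction of its squared norm beyond coordinate $t$, so $C$ maps it into $E_t$. The spaces $E_{t-1}+\mathbb RU_t$ increase with $t$. Hence, if $a_0=0$ and $y_k\in E_{k-1}+\mathbb RU_k$ for $k\le t$, every span scheme has $x_t\in E_t$.

**An equality case.** Fix $\tau$, and define a reference run by

$$
\bar x_t=\sum_{j\le t}b_j,\quad\bar h_t=qU_{t+1},\quad\bar z_t=\bar x_t+\kappa\bar h_t,\quad\bar y_t=\bar z_{t-1}+\frac{1-q\kappa}\gamma U_t.
$$

It obeys the recursion (5) with $u_t=U_t$, and $\bar y_t\in E_{t-1}+\mathbb RU_t$. Both inequalities in (14) are equalities. Set

$$
\bar\zeta_t=\sum_{k\ge1}\lambda^k(\bar z_{t+k}-\bar z_{t+k-1}),\qquad\bar a_t=\bar z_t+\bar\zeta_t.
$$

Then $\bar a_t-\bar a_{t-1}=(1/\lambda-1)\bar\zeta_{t-1}$, so (13) is an equality too.

We have $\bar z_t-\bar z_{t-1}=(1-q\kappa)U_t+q(\kappa-1)U_{t+1}$. Thus $\bar\zeta_t$ and $\bar h_t$ have nonnegative coordinates supported beyond $t$, and

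$$
\rho:=\|\bar a_t-\bar x_t\|=\operatorname{dist}(\bar a_t,E_t)\ge\|\bar\zeta_t\|.
$$

Put $r=\|\bar a_t-\bar y_t\|$ and $\bar\sigma=\|\bar a_t-\bar a_{t-1}\|>0$. By shift invariance, these norms and $\Psi_t$ do not depend on $t$. They are continuous in $\tau$. Equality in (15) reads

$$
\rho^2=\alpha\bar\sigma^2+\beta r^2.\tag{16}
$$

As $\tau\to0$, (16) gives $r/\rho\to0$. As $\tau\to1$, we have $\alpha\bar\sigma^2/\rho^2\le p(1-\lambda)/\lambda\to0$, so $r/\rho\to1$. At the smallest $\tau$ with $r/\rho=L$, equation (16) gives $L^2\beta<1$ and $\rho^2/\bar\sigma^2=\alpha/(1-L^2\beta)\ge V$. Choose $\tau$ slightly smaller, so that

$$
r<L\rho,\qquad\rho^2/\bar\sigma^2>V-\varepsilon/2.
$$

**Starting from zero error.** Let $a_0=0$ and $a_1=y_1=\sigma U_1/(2\|U_1\|)$. Then $\operatorname{dist}(a_1,E_1)=q\sigma/2$. For $t\ge2$, set $a_t=c_t\bar a_t$ and $y_t=c_t\bar y_t$, with the following scales.

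Fix a small $\eta>0$ and put $c_\infty=(1-\eta)\sigma/\bar\sigma$. Choose $c_2\in(0,c_\infty]$ with $c_2\|\bar a_2\|\le\sigma/2$ and $c_2r\le Lq\sigma/2$. For $t\ge3$, take the largest $c_t$ satisfying

$$
c_t\le c_\infty,\qquad c_tr\le Lc_{t-1}\rho,\qquad(c_t-c_{t-1})\|\bar a_{t-1}\|\le\eta\sigma.
$$

These conditions give $\|\Delta_t\|\le\sigma$ and $\|y_t-a_t\|\le L\operatorname{dist}(a_{t-1},E_{t-1})$. So the ramp maps produce these $y_t$ for every span scheme.

Since $r<L\rho$ and $\|\bar a_t\|^2=t+\rho^2$, the scales reach $c_\infty$ in finitely many steps. From then on $\|e_t\|\ge c_\infty\rho$, which proves the lower bound for small $\eta$.

**Asymptotics.** We have $(1-1/\beta)(1-L^2\beta)\le(1-L)^2$, with equality at $\beta=1/L$. So the objective is at least $s^2(1+\tau)^2/(1-L)^2$, with equality at such a $\tau$. Feasibility forces $\tau\to1$ as $L\to1$, and hence $V\sim4s^2/(1-L)^2$. ∎

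### B.7 Lower Bound for Deterministic Protocols

*Proof of Proposition 5.* The function $\phi(z)=z(1+qz)/(q+z)$ increases from 0 to 1 on $[0,1]$, and $\phi(\theta)=L$. So $\theta\to1$ and $\theta^2D/V\to1$ as $L\to1$.

Choose $\tau$ with $\beta=1/L$, that is, $L=\tau(1-q+q\tau+q\tau^2)/(q+\tau)$. Then

$$
L-\phi(\tau^2)=\frac{\tau q(1-q)(1-\tau)(1-\tau^2)}{(q+\tau)(q+\tau^2)}\ge0.
$$

Thus $\theta\ge\tau^2$, and $\sqrt{V/D}\le(1+\tau)/(1+\tau^2)\le(1+\sqrt2)/2$. This gives $D\ge V/1.46$.

For the construction, put

$$
F(z)=\frac{z+\theta}{1+\theta z},\qquad\Lambda=\frac L\theta,\qquad\bar\rho=\frac\sigma{\Lambda-1}.
$$

Then $\Lambda F(q)=1$ and $\bar\rho^2=D\sigma^2$. Decrease $\theta$ slightly, updating these quantities, and choose $q'<q$ with $\Lambda F(q')>1$. This changes $\bar\rho$ arbitrarily little. Write $\chi=\sqrt{1-\theta^2}$.

The map $x\mapsto\log F(e^x)$ is increasing and convex for $x\le0$. Indeed, its second derivative is $\theta z[(z+\theta)^{-2}-(1+\theta z)^{-2}]\ge0$, where $z=e^x$.

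As before, we build a repeatable block of $T$ steps starting at $a_0=0$. Set $\rho_1=\min\{\sigma q'/2,\sigma/(2\Lambda),\theta\bar\rho\}$, and fix $n$ with $(\Lambda F(q'))^n\rho_1>\bar\rho$.

**Hard directions.** Fix a past and a subspace $W$ of dimension at most $2T$. For large $d$, there is a unit vector $u\perp W$ with

$$
\operatorname{dist}\big(u,\ W+\operatorname{span}(\text{next }k\text{ outputs})\big)\ge q'^k
$$

for every $k\le n$ and every sequence of messages. To see this, note that there are at most $q^{-kd-o(d)}$ such subspaces. For uniform $u$, the squared distance to each is either 1 or beta distributed, and it is below $q'^{2k}$ with probability at most $d^{O(1)}q'^{kd}$. A union bound applies. Call such a vector *hard*.

**Observations.** Take $a_1=y_1=\sigma u/2$ with $u$ hard, so that $\|e_1\|\ge\rho_1$. Set $W_1=\{0\}$ and $c_1=0$, and choose a new hard vector $u_2$. For $t\ge2$, feed the protocol

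$$
y_t=c_{t-1}+\Lambda\rho_{t-1}\chi u_t.
$$

Let $W_t=W_{t-1}+\mathbb Rx_t$ and decompose

$$
u_t=\sqrt{1-q_t^2}\,b_t+q_tu_{t+1}.
$$

Here $q_t\ge0$, and $b_t\in W_t\cap W_{t-1}^\perp$ and $u_{t+1}\perp W_t$ are unit vectors. Terms containing $b_t$ are omitted if $q_t=1$.

If $\Lambda F(q_t)\rho_{t-1}>\bar\rho$, *restart*: add $u_t$ to $W_t$, reset $q_t=0$ and $b_t=u_t$, and choose a new hard $u_{t+1}\perp W_t$. In either case, put

$$
F_t=F(q_t),\qquad\rho_t=\Lambda F_t\rho_{t-1},\qquad c_t=c_{t-1}+\Lambda\rho_{t-1}\sqrt{1-F_t^2}\,b_t\in W_t.
$$

Over the first $k\le n$ steps after a hard vector is chosen, and before any reset, the product of the $q_t$ is at least $q'^k$. By Jensen's inequality, $\rho$ grows by a factor of at least $(\Lambda F(q'))^k$. So restarts are at most $n$ steps apart. A restart gives $\rho_t=L\rho_{t-1}\in[\theta\bar\rho,\bar\rho]$. Hence $\rho_t\le\bar\rho$ always, and $\rho_t\ge\theta\bar\rho$ for $t>n$.

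**Activations.** Choose a unit vector $w_T\perp W_T$ with $\langle w_T,u_{T+1}\rangle=\chi$. Going backward, set

$$
w_{t-1}=F_tw_t+\sqrt{1-F_t^2}\,b_t.
$$

This is a unit vector orthogonal to $W_{t-1}$. Since $1-F_t^2=\chi^2(1-q_t^2)/(1+\theta q_t)^2$, induction gives

$$
\langle w_{t-1},u_t\rangle=F_tq_t\chi+\sqrt{(1-F_t^2)(1-q_t^2)}=\chi.
$$

For $t\ge2$, define

$$
a_t=c_t+\rho_tw_t=c_{t-1}+\Lambda\rho_{t-1}w_{t-1}.
$$

Then $\|e_t\|\ge\operatorname{dist}(a_t,W_t)=\rho_t$ and $\|y_t-a_t\|=\Lambda\theta\rho_{t-1}\le L\|e_{t-1}\|$. Also $\|\Delta_1\|,\|\Delta_2\|\le\sigma$, and $\|\Delta_t\|=(\Lambda-1)\rho_{t-1}\le\sigma$ for $t\ge3$.

The protocol is deterministic, so it reproduces this run on the ramp maps. Its average squared error over the block is at least $(1-n/T)\theta^2\bar\rho^2$. Letting $T$ grow proves the bound on $\mathrm{err}$.

For the bound on $\limsup_tv_t$, end each block when the first restart is due, without performing it. The same backward construction then gives a final error above $\bar\rho$. ∎
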